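# Pointwise drift estimation for reversible diffusions with components of unequal smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract** The drift of a multivariate Kolmogorov diffusion is estimated at a point when each component has its own Sobolev index. For Sobolev constraints of the type used by Strauch (2016), we find the minimax rate and show that it depends only on the two largest indices. If these coincide, or if the largest exceeds the dimension, every component can be estimated at the rate of the smoothest one, even when no smoothness is imposed on it. One estimator adapts to all indices and radii, with the exact constant outside an explicit non-local range. When the constraints are placed locally on the drift itself, the effective dimension can be as small as one.

**Keywords** Ergodic diffusion · Reversibility · Minimax drift estimation · Sharp adaptivity · Effective dimension

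**Mathematics Subject Classification** 62M05 · 62G07 · 62G20

## 1 Introduction and motivation

Suppose that we observe a stationary solution of

$$dX_t=b(X_t)\,dt+dW_t,\qquad 0\le t\le T, \tag{1.1}$$

in $\mathbb R^d$, $d\ge2$, and wish to estimate the component $b^j$ at a fixed point, taken to be the origin. Strauch [20] studies this problem for reversible diffusions, whose invariant density satisfies $2b\rho_b=\nabla\rho_b$. She assumes that all products $b^k\rho_b$ have the same Sobolev smoothness $\beta>d/2$ and obtains the adaptive rate $(\log T/T)^{1-d/(2\beta)}$ for the squared risk.

Her procedure selects a separate smoothness index for each component. This suggests a question. *What is the optimal accuracy when the components really have different indices?* Treating them separately gives each the rate of its own index. But they are partial derivatives of one function, so a rough component might profit from a smooth one.

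It does so to a remarkable extent. Let $b^k\rho_b$ have smoothness $\beta_k$, where $\beta_1\ge\dots\ge\beta_d\ge0$ and $\beta_1>d/2$. For every $j\ge2$, we prove that the minimax squared risk has the following order.

| Regime | Condition | Minimax risk |
|---|---|---|
| I | $\beta_1=\beta_2$ or $\beta_1>d$ | $T^{-(2\beta_1-d)/(2\beta_1)}$ |
| II | $\beta_2<\beta_1=d$ | $T^{-1/2}\log T$ |
| III | $\beta_1-1<\beta_2<\beta_1<d$ | $T^{-(\beta_1+\beta_2-d)/(2\beta_2)}$ |
| IV | $\beta_2\le\beta_1-1$, $\beta_1<d$ | $T^{-(2\beta_1-1-d)/(2\beta_1-2)}$ |

Uniformly consistent estimation is impossible when the entry does not tend to zero. The case $j=1$ always has the rate in the first row and is counted as regime I.

Thus the indices $\beta_3,\dots,\beta_d$ are irrelevant, even for estimating the components to which they refer. For example, let $d=4$ and $\beta=(5/2,5/2,0,0)$. The functions $b^3\rho_b$ are unbounded in $H^s$ for every $s>3/2$, a value below the usual threshold $d/2$. Yet $b^3(0)$ can be estimated with risk $T^{-1/5}$, just like $b^1(0)$. Without reversibility there is no gain from the other components (Sect. 6).

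The explanation is geometric. At frequency $\lambda$, the Fourier transform of $b\rho_b$ is parallel to $\omega=\lambda/|\lambda|$. Its $j$-th component can therefore be much larger than the first only near the hyperplane $\omega_1=0$. Such frequencies describe functions that are spread out in $x_1$ and have small point values. They are harmless if $|\omega_1|^{-d/\beta_1}$ is integrable on the sphere, that is, if $\beta_1>d$. With two equally smooth components the exceptional set has codimension two, and $\beta_1>d/2$ suffices.

We also identify exact adaptive constants on this non-nested scale of classes (Theorems 2 and 3). Finally, we determine the rate exponent when smoothness is imposed on $b^k$ instead of $b^k\rho_b$ (Theorem 4). If the other components are smooth enough, a rough component is then estimable at the one-dimensional rate in any dimension.

Sharp adaptive drift estimation goes back to Dalalyan [6] in the scalar case; multivariate global results are in [19]. For multivariate rates, see Dalalyan and Reiß [7], Nickl and Ray [18], Giordano and Ray [11], and Aeckerle-Willems and Strauch [1]. Anisotropic classes have been studied for the drift [14, 19] and for the invariant density [2, 21]. There an index belongs to a direction of differentiation, and rates involve harmonic means. Here it belongs to a component and also controls mixed derivatives of $\rho_b$. Hall and Yatchew [13] and Dai [5] obtain dimension reduction in regression from additional observations of derivatives, whereas our observations do not change. We know of no earlier result on the effect of unequal componentwise smoothness under a gradient constraint.

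**Outline of the paper** Section 2 defines the classes. Section 3 states the minimax rates and the exact lower bound, and Sect. 4 constructs the adaptive estimator. Constraints on the drift itself are treated in Sect. 5. A discussion follows in Sect. 6, and the proofs are in the appendices.

**General definitions and notation** Write

$$\phi_f(\lambda)=\int f(x)e^{i\langle\lambda,x\rangle}dx,\qquad \mathbb I[F]=(2\pi)^{-d}\int F(\lambda)\,d\lambda,\qquad \eta_s(f)^2=\mathbb I\big[|\lambda|^{2s}|\phi_f|^2\big].$$

Throughout, $\omega=\lambda/|\lambda|$ and $\ell=\log T$. Norms $\|\cdot\|_p$ refer to Lebesgue measure, $B_r$ is the centred ball of radius $r$, and $[H]=\|(1\wedge|x|)^{1/2}H\|_2$. Positive constants $c,C$ may depend on fixed parameters but not on $b$ or $T$. All asymptotic statements are uniform in $b$ over the class considered.

## 2 Preliminaries

Fix $c_0>0$ and $0<c_1<c_2$. Let $\Pi$ consist of all $b=\frac12\nabla\log\rho_b$, with $\rho_b$ a positive $C^1$ probability density, such that

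$$\langle b(x),x\rangle\le c_0-c_1|x|^2,\qquad |b(x)|\le c_2(1+|x|). \tag{2.1}$$

These are uniform versions of conditions $(P_1)$ and $(P_2)$ of [20]. The diffusion (1.1) is symmetric with respect to $\mu=\rho_b\,dx$, with Dirichlet form $\mathcal E(\xi)=\frac12\mu(|\nabla\xi|^2)$. Its stationary law is denoted by $\mathbf P_b$. Put $g_b=b\rho_b=\frac12\nabla\rho_b$.

Let $b_0(x)=-c_3x$ with $c_1<c_3<c_2$, and write $\rho_0,g_0$ for the associated functions. For $\nu=(\beta_k,L_k)_{k\le d}$ with $\beta_k\ge0$ and $L_k>0$, set

$$\Sigma(\nu)=\big\{b\in\Pi:\ \eta_{\beta_k}(g_b^k-g_0^k)\le L_k,\ 1\le k\le d\big\}.$$

The $k$-th constraint is void if $\beta_k=0$ and $L_k$ is large. We label the coordinates so that $\beta_1\ge\dots\ge\beta_d$, and assume $\beta_1>d/2$. The adaptive estimator will not use this ordering.

**Remark 1** Centring at $g_0$ ensures that the class is nonempty and that its whole radius is available for perturbations. Our upper bounds hold unchanged for uncentred balls, as used in [20]. Those balls contain the centred ones with radii $L_k-\eta_{\beta_k}(g_0^k)$, and $\eta_{\beta_k}(g_0^k)\to0$ as $c_3\to0$. Hence the lower bounds carry over: the rates for small $c_1$, and the constants in the limit $c_1\to0$.

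Fix $j$. Put $\gamma=\beta_1$ if $j=1$ and $\gamma=\max\{\beta_2,\beta_1-1\}$ otherwise, and define

$$\theta=\max\Big\{\frac d{2\beta_1},\ \frac{d-\beta_1+\gamma}{2\gamma}\Big\}. \tag{2.2}$$

Let $\iota=1$ in regime II and $\iota=0$ otherwise. We call $(\nu,j)$ *local* in regimes I and III, and in regime II when $\beta_2>d-1$. In these cases the least favourable perturbations concentrate at the origin.

## 3 Minimax rates and lower bound for pointwise estimation

**Theorem 1** *If $\theta<1$, then*

$$\inf_{\hat b_T}\sup_{b\in\Sigma(\nu)}\mathbf E_b|\hat b_T-b^j(0)|^2\asymp T^{\theta-1}(\log T)^\iota .$$

*If $\theta\ge1$, the left-hand side is bounded away from zero.*

Now let $(\nu,j)$ be local and $\theta<1$. For a probability vector $p$ with $d$ positive entries, put $q_k=p_k/L_k^2$ and

$$(2\pi)^dA(p)=\begin{cases}
\displaystyle\frac1d\int_{S^{d-1}}\omega_j^2\Big(\sum_{k:\beta_k=\beta_1}q_k\omega_k^2\Big)^{-\theta}d\omega&\text{in regime I},\\[3mm]
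\displaystyle\frac{1/\beta_2-1/d}{\sqrt{q_1}}\int_{S^{d-2}}\omega_j^2\,d\omega&\text{in regime II},\\[3mm]
\displaystyle\frac{B(\theta-\frac12,\frac32)}{\beta_2\sqrt{q_1}}\int_{S^{d-2}}\omega_j^2\Big(\sum_{k:\beta_k=\beta_2}q_k\omega_k^2\Big)^{\frac12-\theta}d\omega&\text{in regime III}.
\end{cases}$$

Here $B(\cdot,\cdot)$ is the Beta function, and $S^{d-2}$ is the unit sphere of $\{\lambda_1=0\}$, with counting measure if $d=2$. Then $A=\inf_pA(p)\in(0,\infty)$. Define

$$\Omega(\varepsilon)^2=\frac{\pi\theta}{\sin\pi\theta}\,\frac{A\,\varepsilon^{2-2\theta}(\log\varepsilon^{-2})^\iota}{\theta^\theta(1-\theta)^{1-\theta}},\qquad
\psi_T(b)=\frac1{\rho_b(0)}\,\Omega\bigg(\sqrt{\frac{2\theta\rho_b(0)\log T}{T}}\bigg). \tag{3.1}$$

The drift $b_0$ belongs to every class, and $\theta\to0$ as $\beta_1\to\infty$. Therefore any estimator attaining all the exponents in Theorem 1 satisfies

$$\mathbf E_{b_0}|\hat b_T-b_0^j(0)|^2\le T^{-1+o(1)}. \tag{3.2}$$

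This condition alone forces the lower bound on each class separately.

**Theorem 2** *Let $(\nu,j)$ be local and $\theta<1$. Every estimator satisfying (3.2) obeys*

$$\liminf_{T\to\infty}\sup_{b\in\Sigma(\nu)}\psi_T(b)^{-2}\,\mathbf E_b|\hat b_T-b^j(0)|^2\ge1 .$$

The proof, in Appendix B.1, uses the two-point principle of Lepski [17], Brown and Low [3] and Tsybakov [22], and the duality of optimal recovery [8, 16]. The work specific to our problem lies in evaluating the dual quantity and in localizing the extremal field while keeping it a gradient.

## 4 Construction of a sharp adaptive estimator

**The preliminary density estimator** Fix an even Schwartz function $G$ with $1_{B_1}\le\phi_G\le1_{B_2}$, and write $G_h=h^{-d}G(\cdot/h)$. For dyadic $h\in[1/T,1]$, let $J_h$ be the closed interval with centre $T^{-1}\int_0^TG_h(X_t)dt$ and radius

$$\sigma_h=\ell^2\big(\sqrt{h^{1-d}/T}+h^{-d}/T\big).$$

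Take the largest $h$ for which $\bigcap_{h'\le h}J_{h'}$ is nonempty, and let $\hat\rho$ be the midpoint of this intersection.

**Linear estimators** For an even function $m:\mathbb R^d\to[0,1]$ with $\mathbb I[|\omega_j|m]<\infty$, define a vector-valued kernel and an estimator of $g_b^j(0)$ by

$$K_m(x)=\mathbb I\big[m\,\omega_j\,\omega\,e^{i\langle\lambda,x\rangle}\big],\qquad \hat g_m=\frac1T\int_0^T\langle K_m(X_t),dX_t\rangle .$$

Let $\mathcal M$ consist of the multipliers

$$m(\lambda)=\frac{1\{e^{-\ell^2}\le|\lambda|\le e^{\ell^2}\}}{1+\sum_ke^{-z_k}\omega_k^2|\lambda|^{2s_k}},\qquad s_k,z_k\in\ell^{-3}\mathbb Z\cap[0,2\ell].$$

Thus $|\mathcal M|\le C\ell^{8d}$. With the constant $C_*=C_*(d,c_0,c_1,c_2)$ of Lemma 2, put $y_m=\log(2+\|K_m\|_2^2+\|K_m\|_\infty^2/T)$ and

$$\tau_m=\sqrt{\frac{2y_m}T}\Big((\hat\rho+1/\ell)_+^{1/2}\|K_m\|_2+C_*[K_m]\Big)+C_*\|K_m\|_\infty\frac{y_m}T .$$

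**Main part of the procedure** Define

$$\tilde g=\min_{m\in\mathcal M}\max_{m'\in\mathcal M}\big\{\hat g_{m\vee m'}+\tau_m-\tau_{m'}\big\}. \tag{4.1}$$

Let $\tilde b_T$ be the projection of $\tilde g/\hat\rho$ onto $[-c_2,c_2]$, with $\tilde b_T=0$ if $\hat\rho\le0$.

Estimators indexed by pairs appear in Cai and Low [4] and in Goldenshluger and Lepski [12], and their min–max combination appears in Juditsky and Nemirovski [15]. In (4.1), the pointwise maximum of the multipliers and the antisymmetric correction give an oracle inequality with leading constant one.

**Theorem 3** *The estimator $\tilde b_T$ does not depend on $\nu$. For every $\nu$ with $\theta<1$, its maximal risk over $\Sigma(\nu)$ is at most $T^{\theta-1+o(1)}$. If in addition $(\nu,j)$ is local, then*

$$\lim_{T\to\infty}\sup_{b\in\Sigma(\nu)}\psi_T(b)^{-2}\,\mathbf E_b|\tilde b_T-b^j(0)|^2=1 .$$

The proof is given in Appendix B.2.

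## 5 Estimation under Sobolev constraints on the drift itself

Smoothness of $b^1\rho_b$ restricts $\rho_b$ in all directions, so one may suspect that the gain comes from the factor $\rho_b$. It persists without this factor. Let $Q=[-1,1)^d$, allow arbitrary $\beta_k>0$, and set

$$\Sigma^\circ(\nu)=\big\{b\in\Pi:\ \|b^k-b_0^k\|_{H^{\beta_k}(Q)}\le L_k,\ 1\le k\le d\big\}.$$

Define an effective dimension and an exponent by

$$D(s)=\sum_{i=1}^d\min\{1,(1+s-\beta_i)_+\},\qquad \vartheta=\max_{k:\ \beta_k\ge\beta_j}\frac{D(\beta_k)}{2\beta_k}.$$

**Theorem 4** *If $\vartheta<1$, then for large $T$,*

$$cT^{\vartheta-1}\le\inf_{\hat b_T}\sup_{b\in\Sigma^\circ(\nu)}\mathbf E_b|\hat b_T-b^j(0)|^2\le CT^{\vartheta-1}(\log T)^{2d}.$$

*If $\vartheta\ge1$, the minimax risk is bounded away from zero.*

Each smoother component thus lowers the dimension by its excess smoothness, up to one unit. If $\beta_j>1/2$ and all other indices are at least $\max\{\beta_j+1,d\beta_j\}$, then $\vartheta=1/(2\beta_j)$. This is the exponent of the scalar problem. The proof is in Appendix B.3.

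## 6 Discussion and extensions

**The role of reversibility** Let $\beta_j>0$ and $N=T^{1/(2\beta_j)}$. Choose an even $F\in C_c^\infty(B_1)$ with $\Delta F(0)=1$, and for small $\delta>0$ put

$$f=\delta N^{-2}\min\{1,N^{d/2-\beta_j}\}F(N\cdot),\qquad \rho_1=\rho_0+2\partial_jf,\qquad b_1=\frac{g_0+e_j\Delta f}{\rho_1}.$$

Then $\operatorname{div}(b_1\rho_1)=\frac12\Delta\rho_1$, so $\rho_1$ is invariant for $b_1$. Only the $j$-th component of $b\rho_b$ has changed, and all our conditions except the gradient condition hold. By (B.1) below, the Kullback–Leibler divergence between the two stationary laws is bounded. Without reversibility, the minimax risk is therefore at least $c\min\{1,T^{d/(2\beta_j)-1}\}$, whatever the other indices are.

Nor is the gain explained by an isotropic Sobolev embedding. For $j\ge2$, add $\delta N^{-\beta_1}\chi(x)\sin(Nx_j)$ to $\rho_0$, with $\chi$ an even bump. As $N\to\infty$, all $g_b^k$ with $k\ne j$ stay bounded in $H^{\beta_1}$, while $g_b^j$ is unbounded in $H^s$ for every $s>\beta_1-1$.

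**Placement of the constants** When all indices and radii agree, the constant stated in [20] corresponds to (3.1) with $A$ replaced by $L^{2\theta}|S^{d-1}|/(d(2\pi)^d)$. Taking $p$ uniform shows that our $A$ is at most $d^{\theta-1}$ times this number. The two formulations differ in their uniformity requirements, but the discrepancy has a more specific source. The hypothesis in [20, (8.1)] must have one nonzero, compactly supported partial derivative while all others vanish. No such function exists for $d\ge2$.

**What is not covered** In the non-local cases we obtain the exact minimax order, but adaptation only up to $T^{o(1)}$ and no exact constant. Theorem 4 is non-adaptive and leaves a logarithmic gap. Our limits are taken for fixed $\nu$. A dispersion matrix $\sigma_0\mathbf{Id}$ reduces to (1.1) by a time change; other dispersion matrices are not treated.

## Appendix A: Preliminaries

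**Lemma 1** *Uniformly over $b\in\Pi$:*

(a) *$C^{-1}e^{-C|x|^2}\le\rho_b(x)\le Ce^{-c|x|^2}$.*

(b) *If $\mu(\xi)=0$, then $\mu\big((1+|x|^2+|x|^{-1})\xi^2\big)\le C\mathcal E(\xi)$.*

(c) *If $b\in\Sigma(\nu)$ and $s<\beta_1$, then $\|\rho_b\|_{H^s}\le C$.*

*Proof* (a) Integrate $\nabla\log\rho_b=2b$ along rays using (2.1), and normalize.

(b) The identity $\int\operatorname{div}(x\xi^2\rho_b)=0$, (2.1) and Young's inequality give, for any $\xi$,

$$c_1\mu(|x|^2\xi^2)\le(d+2c_0)\mu(\xi^2)+c_1^{-1}\mu(|\nabla\xi|^2).$$

Hence $\mu((1+|x|^2)\xi^2)\le C\mathcal E(\xi)+C\int_{B_R}\xi^2$ for a fixed large $R$. Apply this to $\xi$ minus its Lebesgue mean on $B_R$, and use (a) and Poincaré's inequality on $B_R$. If $\mu(\xi)=0$, the resulting bound also controls that mean, which can therefore be removed. The term $|x|^{-1}$ is handled by the Hölder and Sobolev inequalities on $B_1$, since $d\ge2$.

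(c) Let $u=\rho_b-G_h*\rho_b$ with $h\le1$. Integrating $\partial_1u$ over segments of length $2R$ gives

$$\|u\|_2\le2\|u1_{\{|x_1|\ge R\}}\|_2+2R\|\partial_1u\|_2\le C_nR^{-n}+CRh^{\beta_1}$$

for every $n$ and $R\ge1$. Take $R=h^{-\delta}$ with $\delta<\beta_1-s$, and sum over dyadic frequency shells. ∎

Part (b) gives a uniform spectral gap. Consequently,

$$\operatorname{Var}\Big(\frac1T\int_0^TV(X_t)dt\Big)\le\frac{C\mu(V^2)}T,\qquad |\operatorname{Cov}(Y,Y')|\le e^{-ct}\|Y\|_{L^2}\|Y'\|_{L^2}, \tag{A.1}$$

where $Y$ and $Y'$ depend on the path before time $s$ and after time $s+t$, respectively. For a vector field $H$, put

$$Z(H)=\frac1T\int_0^T\langle H(X_t),dX_t\rangle-\int\langle H,g_b\rangle\,dx .$$

Itô's isometry and (A.1) yield

$$\mathbf E_bZ(H)^2\le\frac CT\int|H|^2e^{-c|x|^2}dx. \tag{A.2}$$

**Lemma 2** *There is $C_*=C_*(d,c_0,c_1,c_2)$ such that, for every bounded field $H\in L^2$ and $y>0$, with probability at least $1-5e^{-y}$,*

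$$|Z(H)|\le\sqrt{2y/T}\,\big(\sqrt{\rho_b(0)}\,\|H\|_2+C_*[H]\big)+C_*\|H\|_\infty\,y/T .$$

*For bounded scalar $H$, with probability at least $1-2e^{-y}$,*

$$\Big|\frac1T\int_0^TH(X_t)dt-\mu(H)\Big|\le C_*\big([H]\sqrt{y/T}+\|H\|_\infty\,y/T\big).$$

*Proof* We use Wu's inequality [23] in the form of [10, Theorem 2.2]. Let $V\in L^1(\mu)$, and suppose that $\mu(V\varphi^2)-\mu(V)\le a\sqrt{\mathcal E(\varphi)}+a'\mathcal E(\varphi)$ whenever $\mu(\varphi^2)=1$. Then

$$\mathbf P_b\Big(\frac1T\int_0^TV(X_t)dt-\mu(V)>a\sqrt{y/T}+a'y/T\Big)\le e^{-y}.$$

As in [10], put $\xi=\varphi-\mu(\varphi)$ and write

$$\mu(V\varphi^2)-\mu(V)=2\mu(\varphi)\mu(V\xi)+\mu\big((V-\mu(V))\xi^2\big).$$

If $|V|\le C(1+|x|)|H|$, Lemma 1 allows $a=C[H]$ and $a'=C\|H\|_\infty$. This proves the scalar assertion and bounds the drift part of $Z(H)$.

For $V=|H|^2$ we may take $a=C\|H\|_\infty\|H\|_{L^2(\mu)}$ and $a'=C\|H\|_\infty^2$. Outside an event of probability $e^{-y}$, the martingale $M=\int\langle H(X),dW\rangle$ therefore satisfies

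$$\langle M\rangle_T\le v:=T\big(\|H\|_{L^2(\mu)}+C\|H\|_\infty\sqrt{y/T}\big)^2 .$$

Moreover, $\mathbf P_b(|M_T|>\sqrt{2yv},\ \langle M\rangle_T\le v)\le2e^{-y}$. Finally, $\rho_b$ is uniformly bounded and Lipschitz, so $\|H\|_{L^2(\mu)}\le\sqrt{\rho_b(0)}\|H\|_2+C[H]$. ∎

**Lemma 3** *For $b\in\Sigma(\nu)$ and some $c>0$, the event $\mathcal A=\{|\hat\rho-\rho_b(0)|^2\le T^{d/(2\beta_1)-1-c}\}$ has probability $1-O(T^{-2})$.*

*Proof* By Lemma 2, with this probability the centre of every $J_h$ is within $\sigma_h/2$ of its mean. By Lemma 1(c), its bias is at most $Ch^{s-d/2}$ for $d/2<s<\beta_1$. Let $h_*$ be the largest grid point at which this bound is at most $\sigma_h/2$. Then $\rho_b(0)\in J_h$ for all $h\le h_*$, whence

$$|\hat\rho-\rho_b(0)|\le2\sigma_{h_*}\le C\inf_h\big(h^{s-d/2}+\sigma_h\big).$$

At $h=T^{-1/(2\beta_1)}$, the quantity $\sigma_h^2$ is polynomially smaller than $h^{2\beta_1-d}=T^{d/(2\beta_1)-1}$. Take $h=T^{-1/(2\beta_1)-\delta}$ with $\delta$ small, and then $s$ close to $\beta_1$. ∎

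The next lemma is the source of the phase transitions. Fix $p$ with positive entries, and put

$$w=\sum_kq_k\omega_k^2|\lambda|^{2\beta_k},\qquad m_t=\frac1{1+w/t},\qquad U(t)=\frac{\pi\theta}{\sin\pi\theta}A(p)\,t^\theta(\log t)^\iota .$$

Let $E_M=\{\lambda:\min_k|\lambda_k|\le M\}$.

**Lemma 4** *Let $(\nu,j)$ be local and $\theta<1$. As $t\to\infty$:*

(a) *$\mathbb I[\omega_j^2m_t]\sim U(t)$, $\ \mathbb I[\omega_j^2m_t^2]\sim(1-\theta)U(t)$, and $\mathbb I[|\omega_j|m_t]=O(U(t))$.*

(b) *$\mathbb I[\omega_j^2m_t1_{E_M}]=o(U(t))$ for every fixed $M$.*

(c) *$\mathbb I[\omega_j^2(1+w)^{-1}1_{\{|\lambda|>R\}}]\le CR^{-c}$ for $R\ge1$.*

*If $(\nu,j)$ is not local but $\beta_1+\beta_2>d$, then (a) and (c) hold with $\gamma$ replaced by $\beta_2$ in (2.2), and with the regime III formula for $A(p)$ when $\beta_1<d$.*

*Proof* Let $S_t=\{w\le t\}$. We claim that

$$\mathbb I[\omega_j^21_{S_t}]\sim A(p)t^\theta(\log t)^\iota,\qquad \mathbb I[|\omega_j|1_{S_t}]=O(U(t)),\qquad \mathbb I[\omega_j^21_{S_t\cap E_M}]=o(U(t)), \tag{A.3}$$

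the last relation in the local case only. These relations imply (a) and (b). Indeed,

$$m_t^n=n\int_0^\infty1_{S_{tu}}(1+u)^{-n-1}du ,$$

and dominated convergence applies because $\mathbb I[|\omega_j|1_{S_{tu}}]\le CU(t)(1+u^{\theta'})$ for $\theta<\theta'<1$. The integral $n\int_0^\infty u^\theta(1+u)^{-n-1}du$ equals $\pi\theta/\sin\pi\theta$ for $n=1$, and $1-\theta$ times this for $n=2$.

*Regime I.* Substitute $\lambda=t^{1/(2\beta_1)}z$, with Jacobian $t^\theta$. Then $w/t$ decreases to $R(\omega)|z|^{2\beta_1}$, where $R(\omega)=\sum_{\beta_k=\beta_1}q_k\omega_k^2$. We have

$$\int|\omega_j|1\{R(\omega)|z|^{2\beta_1}\le1\}\,dz=\frac1d\int_{S^{d-1}}|\omega_j|R^{-\theta}d\omega<\infty .$$

Finiteness follows from $1-2\theta>-1$ if $j=1$, from $2\theta<2$ if $\beta_1=\beta_2$, and from $2\theta<1$ if $\beta_1>d$. Dominated convergence gives (A.3).

In the other cases $j\ge2$. Write $\lambda=(\lambda_1,r\omega')$ with $\omega'\in S^{d-2}$. The part of $S_t$ where $|\lambda_1|>r$ lies in a ball of volume $Ct^{d/(2\beta_1)}=o(U(t))$. We discard it, so that $|\lambda|\asymp r$.

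*The case $\beta_2<\beta_1<d$.* Put $N=t^{1/(2\beta_2)}$ and substitute $\lambda_1=N^{1+\beta_2-\beta_1}z$ and $r=Ns$. The Jacobian is $t^\theta$, and $w/t$ converges pointwise to

$$w_\infty=q_1z^2s^{2\beta_1-2}+R(\omega')s^{2\beta_2},\qquad R(\omega')=\sum_{\beta_k=\beta_2}q_k\omega_k'^2 .$$

Also $\omega_j\to\omega_j'$, and $w/t\ge cw_\infty$ on the retained region. For fixed $\omega'$,

$$\iint1\{w_\infty\le1\}s^{d-2}dz\,ds=\frac2{\sqrt{q_1}}\int_0^\infty s^{d-1-\beta_1}(1-Rs^{2\beta_2})_+^{1/2}ds=\frac{B(\theta-\frac12,\frac32)}{\beta_2\sqrt{q_1}}R^{\frac12-\theta}.$$

This is integrable on $S^{d-2}$, since $R\ge q_2\omega_2'^2$ and $2\theta-1<1$. By scaling, all sublevel sets of $w_\infty$ have finite volume. Dominated convergence gives the first two relations in (A.3). If $\beta_2>\beta_1-1$, both scale factors diverge, which gives the third.

*The case $\beta_2<\beta_1=d$.* We may also discard $r\le t^{1/(2d)}$. On the rest of $S_t$,

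$$|\lambda_1|\le(t/q_1)^{1/2}r^{1-d},\qquad r\le C(t/\omega_2'^2)^{1/(2\beta_2)},\qquad |\omega_j|\le|\omega_j'| .$$

The integral of $\omega_j^2$ over this region is therefore at most

$$2(t/q_1)^{1/2}\int_{S^{d-2}}\omega_j'^2\Big\{\Big(\frac1{2\beta_2}-\frac1{2d}\Big)\log t+C\big(1+\big|\log|\omega_2'|\big|\big)\Big\}d\omega' .$$

The same estimate applies with $|\omega_j|$ in place of $\omega_j^2$. Conversely, for small $\delta>0$ and large $t$, the set $S_t$ contains the region

$$t^{1/(2d)+\delta}\le r\le t^{1/(2\beta_2)-\delta},\qquad |\lambda_1|\le(1-\delta)(t/q_1)^{1/2}r^{1-d}.$$

There $|\lambda_1|/r\to0$ uniformly, so this region supplies a fraction $1-O(\delta)$ of the upper bound. If $\beta_2>d-1$, both $r$ and the length of the $\lambda_1$-interval diverge uniformly. Then $E_M$ occupies a vanishing fraction of the region. This proves (A.3).

For (c) with $j=1$, the integrand is at most $C|\lambda|^{-2\beta_1}$. In all other cases $\beta_1+\beta_2>d$. Choose $a<1$ with $a(\beta_1+\beta_2)>d$, and use $1+w\ge c|\omega_1\omega_2|^a|\lambda|^{a(\beta_1+\beta_2)}$. ∎

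## Appendix B: Proofs

### B.1: Lower bounds

**(I) Two hypotheses.** Let $b_1=b_0+h\in\Pi$ have invariant density $\rho_1$, with $h$ and $\log(\rho_1/\rho_0)$ uniformly bounded. Put $I=T\int|h|^2\rho_1$. By Girsanov's formula, under $\mathbf P_{b_1}$,

$$\log\frac{d\mathbf P_{b_1}}{d\mathbf P_{b_0}}=\log\frac{\rho_1}{\rho_0}(X_0)+\int_0^T\langle h(X_t),dW_t\rangle+\frac12\int_0^T|h(X_t)|^2dt. \tag{B.1}$$

This variable has mean at most $C+I/2$ and, by (A.1), variance at most $C(1+I)$. If $I$ is bounded, Le Cam's two-point inequality bounds the maximal risk over $\{b_0,b_1\}$ from below by $c\,h^j(0)^2$. If $I\le2\theta'\log T$ and $\theta'<\theta''$, Chebyshev's inequality gives, for every event $\mathcal B$,

$$\mathbf P_{b_1}(\mathcal B)\le T^{\theta''}\mathbf P_{b_0}(\mathcal B)+o(1). \tag{B.2}$$

We take $\rho_1=\rho_0+f$, where $f\in C_c^\infty(B_r)$ is odd and $r\le1$. With $u=\frac12\nabla f$, we have $h=(u-b_0f)/\rho_1$. If $\|u\|_\infty$ is small and $\eta_{\beta_k}(u^k)\le L_k$ for all $k$, then $b_1\in\Sigma(\nu)$. Since $\|f\|_\infty\le2r\|u\|_\infty$ and $\|f\|_2\le Cr\|u\|_2$,

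$$\rho_1(0)=\rho_0(0),\qquad h^j(0)=\frac{u^j(0)}{\rho_0(0)},\qquad I\le(1+Cr)\frac{T\|u\|_2^2}{\rho_0(0)}. \tag{B.3}$$

**(II) The extremal perturbation.**

**Lemma 5** *Let $(\nu,j)$ be local, $\theta<1$ and $\delta,r\in(0,1)$. For all small $\varepsilon$, there is an odd $f\in C_c^\infty(B_r)$ such that $u=\frac12\nabla f$ satisfies*

$$\|u\|_2\le\varepsilon,\qquad \eta_{\beta_k}(u^k)\le L_k\ \ (k\le d),\qquad u^j(0)=(1-\delta)^2\Omega(\varepsilon),$$

*and $\|u\|_\infty\to0$ as $\varepsilon\to0$.*

*Proof* For a probability vector $\alpha=(\alpha_0,\dots,\alpha_d)$, put

$$W_\alpha=\alpha_0\varepsilon^{-2}+\sum_{k\ge1}\alpha_kL_k^{-2}\omega_k^2|\lambda|^{2\beta_k}.$$

If all entries are positive, then $1/W_\alpha=\varepsilon^2m_t/\alpha_0$, with $p_k=\alpha_k/(1-\alpha_0)$ and $t=\alpha_0\varepsilon^{-2}/(1-\alpha_0)$. Lemma 4(a) and the inequality $\alpha_0^{1-\theta}(1-\alpha_0)^\theta\le(1-\theta)^{1-\theta}\theta^\theta$ give

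$$\mathbb I[\omega_j^2/W_\alpha]\ge(1+o(1))\Omega(\varepsilon)^2 .$$

Let $\Gamma=E_M^c\cap\{|\omega_j|>1/M\}$. By Lemma 4(a) and (b), restricting the integral to $\Gamma$ removes a fraction $o(1)+O(1/M)$ of it. By compactness, there is a finite set of positive probability vectors $\alpha'$ such that every $\alpha$ is bounded coordinatewise by some $(1+\delta/2)\alpha'$. Hence, for any large fixed $M$ and all small $\varepsilon$,

$$\mathbb I[1_\Gamma\,\omega_j^2/W_\alpha]\ge(1-\delta)\Omega(\varepsilon)^2\qquad\text{for all }\alpha .$$

Let $\mathcal V$ be the convex set of bounded, even functions $v\ge0$ that vanish outside a bounded subset of $\Gamma$ and satisfy $\mathbb I[|\omega_j|v]=(1-\delta)\Omega(\varepsilon)$. Normalized truncations of $1_\Gamma|\omega_j|/W_\alpha$ show that $\inf_{\mathcal V}\mathbb I[W_\alpha v^2]\le1-\delta$ for each $\alpha$. This functional is convex in $v$, and affine and continuous in $\alpha$ on a compact simplex. Fan's minimax theorem [9] therefore permits interchanging $\max_\alpha$ and $\inf_v$. We obtain $v\in\mathcal V$ with $\mathbb I[W_\alpha v^2]\le1$ for all $\alpha$.

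Define

$$f_0(x)=2\,\mathbb I\big[\operatorname{sgn}(\lambda_j)|\lambda|^{-1}v\sin\langle\lambda,x\rangle\big],\qquad u_0=\tfrac12\nabla f_0 .$$

Then $|\phi_{u_0^k}|=|\omega_k|v$. Thus $u_0$ satisfies the norm constraints, and $u_0^j(0)=(1-\delta)\Omega(\varepsilon)$. Moreover, $\|f_0\|_\infty+\|u_0\|_\infty\le3\,\mathbb I[v]\le3M\Omega(\varepsilon)\to0$.

Choose an even $\chi\in C_c^\infty(B_r)$ of the form $\chi(x)=\int e^{i\langle\zeta,x\rangle}\kappa(d\zeta)$, with $\kappa$ a probability measure. A normalized autoconvolution of a bump will do. On $\Gamma$ we have $|\phi_{f_0}|\le2|\phi_{u_0^k}|/M$ and $|\lambda\pm\zeta|\le|\lambda|(1+|\zeta|/M)$. Minkowski's inequality gives, for $s\ge0$,

$$\eta_s\big(\tfrac12\partial_k(\chi f_0)\big)\le\eta_s(u_0^k)\int(1+|\zeta|/M)^{s+1}\kappa(d\zeta).$$

For large $M$, the integral is at most $(1-\delta)^{-1}$ for all $s\le\beta_1$. Then $f=(1-\delta)\chi f_0$ has the required properties. ∎

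**(III) Proof of the lower bound in Theorem 1.** Take an odd $F\in C_c^\infty(B_1)$ with $\partial_jF(0)=2$. For $s\in\{\beta_1,\gamma\}$, put

$$N=T^{1/(2s)},\qquad N_1=N^{1+s-\beta_1}\in[1,N],\qquad J=N_1N^{d-1}=T^{(d-\beta_1+s)/(2s)},$$

and

$$f(x)=\delta N^{-1}\min\{1,\sqrt{J/T}\}\,F(N_1x_1,Nx_2,\dots,Nx_d).$$

Scaling gives $\|u\|_\infty\le C\delta$, $\|u\|_2\le C\delta T^{-1/2}$ and

$$\eta_{\beta_1}(u^1)\le C\delta T^{-1/2}N_1N^{\beta_1-1}=C\delta,\qquad \eta_{\beta_k}(u^k)\le C\delta T^{-1/2}N^{\beta_k}\le C\delta\quad(k\ge2).$$

Also $u^j(0)^2=\delta^2\min\{1,J/T\}$; note that $N_1=N$ if $j=1$. For small $\delta$, step (I) and the two choices of $s$ give the lower bound $c\min\{1,T^{\theta-1}\}$.

The additional logarithm in regime II follows from Lemma 5 with $\varepsilon=T^{-1/2}$. If $\beta_2\le d-1$, apply that lemma with $\beta_2$ raised to $d-\frac12$. The original constraint then holds for large $T$, because interpolation with $\|u\|_2\to0$ gives $\eta_{\beta_2}(u^2)\to0$. ∎

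**(IV) Proof of Theorem 2.** Fix $0<\theta'<\theta''<\theta$. Apply Lemma 5 with

$$\varepsilon^2=\frac{2\theta'\rho_0(0)\log T}{(1+Cr)T},$$

where $C$ is the constant in (B.3). Then $I\le2\theta'\log T$ and $\psi_T(b_1)=\psi_T(b_0)=:\psi$. By (3.2), the event $\mathcal B=\{|\hat b_T-b_0^j(0)|>\delta\psi\}$ has $\mathbf P_{b_0}$-probability at most $T^{-\theta+o(1)}$. Hence $\mathbf P_{b_1}(\mathcal B)\to0$ by (B.2), and

$$\mathbf E_{b_1}|\hat b_T-b_1^j(0)|^2\ge(1-o(1))\Big(\frac{(1-\delta)^2\Omega(\varepsilon)}{\rho_0(0)}-\delta\psi\Big)_+^2 .$$

Divide by $\psi^2$ and let $T\to\infty$. Then let $\delta,r\to0$ and $\theta'\to\theta$. ∎

### B.2: Upper bounds

Assume $\theta<1$ and write $g=g_b$.

**(I) Reduction to $g^j(0)$.** Given an estimator $\hat g$, form $\hat b$ by division by $\hat\rho$ and projection, as in Sect. 4. Since $|b^j(0)|\le c_2$ and $\theta\ge d/(2\beta_1)$, Lemma 3 gives

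$$\|\hat b-b^j(0)\|_{L^2(\mathbf P_b)}\le\frac{1+o(1)}{\rho_b(0)}\|(\hat g-g^j(0))1_{\mathcal A}\|_{L^2(\mathbf P_b)}+o(T^{(\theta-1)/2}). \tag{B.4}$$

It therefore suffices to bound the error for $g^j(0)$ on $\mathcal A$.

If $(\nu,j)$ is not local, Lemma 1(c) shows that $\Sigma(\nu)\subset\Sigma(\nu')$, where $\beta_2$ is replaced by $\beta_2'=\max\{\beta_2,\beta_1-1-\delta\}$ and $L_2$ is enlarged. For small $\delta$ we have $\beta_1+\beta_2'>d$, so the last sentence of Lemma 4 applies to $\nu'$. The exponent it provides equals $1/2$ in regime II, and tends to $\theta$ as $\delta\to0$ in regime IV.

**(II) Theorem 1 in regimes I–III.** In the non-local part of regime II, replace $\nu$ by $\nu'$. Since $g-g_0$ is a gradient, $\phi_{g-g_0}=\omega v$ for a scalar function $v$. It satisfies $\mathbb I[w|v|^2]\le1$ and $\mathbb I[|v|^2]\le C$. By Lemma 4(c) and Cauchy–Schwarz,

$$\mathbb I\big[|\phi_{g^j}|1_{\{|\lambda|>R\}}\big]\le CR^{-c}. \tag{B.5}$$

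In particular, $g^j(0)=\mathbb I[\phi_{g^j}]$. As $\phi_g$ is parallel to $\omega$, we have $\mathbf E_b\hat g_m=\mathbb I[m\phi_{g^j}]$. The bias of $\hat g_m$ is thus at most

$$\mathsf B(m)=\mathbb I\big[(1-m)|\phi_{g^j}|\big],$$

which decreases as $m$ increases. Furthermore, $\|K_m\|_2^2=\mathbb I[\omega_j^2m^2]$ and $\|K_m\|_\infty\le\mathbb I[|\omega_j|m]$.

Note that $(1-m_t)^2/w=m_t(1-m_t)/t$, that $1-m_t\le w/t$, and that $g_0$ is a Schwartz function. By Cauchy–Schwarz and Lemma 4(a),

$$\mathsf B(m_t)\le\big(t^{-1}\mathbb I[\omega_j^2m_t(1-m_t)]\big)^{1/2}+C/t=(1+o(1))\sqrt{\theta U(t)/t}. \tag{B.6}$$

Together with (A.2), this shows that $\hat g_{m_T}$ has risk $O(U(T)/T)$, as required.

**(III) Theorem 1 in regime IV.** Write $\beta=\beta_1$, so that $(d+1)/2<\beta<d$. We estimate each frequency band at a location shifted along the $x_1$-axis. For high bands the shift is large, and the decay of $\rho_b$ suppresses the noise.

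Put $\varphi_1=G$ and $\varphi_N=G_{1/N}-G_{2/N}$ for $N=2,4,\dots$. With $g_N=\varphi_N*g^j$, we have $g^j(0)=\sum_Ng_N(0)$. Let $N_*=T^{1/(2\beta-2)}$, fix $0<a<2\beta-d-1$, and define

$$R_N=\begin{cases}(N/N_*)^{\beta-1},&N\le N_*,\\(N/N_*)^a,&N>N_*,\end{cases}\qquad H_N(x)=\int_1^2\varphi_N(sR_Ne_1-x)\,ds .$$

Then $\int H_Ng^j=\int_1^2g_N(sR_Ne_1)ds$. Use $\partial_1g^j=\partial_jg^1$, and apply Cauchy–Schwarz first along the axis and then in the other $d-1$ frequency variables. This gives

$$\Big|\int H_Ng^j-g_N(0)\Big|\le\sqrt{2R_N}\,\|\partial_1g_N(\cdot,0)\|_{L^2(\mathbb R)}\le C\sqrt{R_N}\,N^{(d+1)/2-\beta}.$$

These bounds sum to at most $CN_*^{(d+1)/2-\beta}$.

Since $|\phi_{H_N}|\le C1_{B_{2N}}\min\{1,(R_N|\lambda_1|)^{-1}\}$, we have $\|H_N\|_2^2\le CN^{d-1}/R_N$. Hence $\sum_{N\le N_*}\|H_N\|_2\le CN_*^{(d-1)/2}$. For $N>N_*$, the Schwartz decay of $G$ gives $|H_N|\le C/N$ on $B_{R_N/2}$. Therefore

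$$\Big(\int H_N^2e^{-c|x|^2}dx\Big)^{1/2}\le C/N+CN^{(d-1)/2}e^{-c'R_N^2},$$

and these terms also sum to $O(N_*^{(d-1)/2})$.

Let $H=\sum_NH_N$. By (A.2), the estimator $T^{-1}\int_0^TH(X_t)dX_t^j$ has risk at most

$$C\big(N_*^{d+1-2\beta}+N_*^{d-1}/T\big)=O(T^{\theta-1}).$$

This completes the proof of Theorem 1. ∎

**(IV) An oracle inequality.** Fix $m\in\mathcal M$. Choosing $m$ in the outer minimum of (4.1) bounds $\tilde g$ from above. Choosing it in the inner maximum bounds $\tilde g$ from below. Together these give

$$|\tilde g-g^j(0)|\le\tau_m+\max_{m'}\big\{|\hat g_{m\vee m'}-g^j(0)|-\tau_{m'}\big\}.$$

Now $\mathsf B(m\vee m')\le\mathsf B(m)$ and $m\vee m'=m'+(m-m')_+$. Consequently,

$$|\tilde g-g^j(0)|\le\mathsf B(m)+\tau_m+Y_1+Y_2, \tag{B.7}$$

where

$$Y_1=\max_{m'}\big(|Z(K_{m'})|-\tau_{m'}\big)_+,\qquad Y_2=\max_{m'}|Z(K_{(m-m')_+})| .$$

For large $T$, we have $\hat\rho+1/\ell\ge\rho_b(0)$ on $\mathcal A$. Integrating the tail bound of Lemma 2 over $y\ge y_{m'}$ gives

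$$\mathbf E_b[Y_1^21_{\mathcal A}]\le C\sum_{m'}e^{-y_{m'}}\Big(\frac{\|K_{m'}\|_2^2}T+\frac{\|K_{m'}\|_\infty^2}{T^2}\Big)\le\frac{C|\mathcal M|}T. \tag{B.8}$$

Since $0\le(m-m')_+\le m$, Lemma 2 and a union bound give

$$\mathbf E_bY_2^2\le C\|K_m\|_2^2\frac{\log|\mathcal M|}T+C\Big(\mathbb I[|\omega_j|m]\frac{\log|\mathcal M|}T\Big)^2. \tag{B.9}$$

**(V) Proof of Theorem 3.** Let $(\nu,j)$ be local. We first show that

$$[K_{m_t}]=o(\|K_{m_t}\|_2),\qquad t\to\infty. \tag{B.10}$$

Put $\Phi=m_t\omega_j\omega$. Fix $\zeta\in\mathbb R^d$ and $M\ge2|\zeta|$. Outside $E_M$, translation by $\zeta$ changes each coordinate of $\lambda$, and hence of $\Phi$, by a factor $1+O(|\zeta|/M)$. By Lemma 4(b), the $L^2$-mass of $\Phi$ on $E_{2M}$ is relatively negligible. Letting $t\to\infty$ and then $M\to\infty$, we get $\|\Phi(\cdot+\zeta)-\Phi\|_2=o(\|\Phi\|_2)$.

By Plancherel's theorem, the characteristic function of the probability density $|K_{m_t}|^2/\|K_{m_t}\|_2^2$ therefore tends to one at every point. Lévy's continuity theorem gives (B.10).

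Now set $\varepsilon^2=2\theta\rho_b(0)\ell/T$, $t=(1-\theta)/(\theta\varepsilon^2)$ and $U=U(t)$. Choose $m\in\mathcal M$ with $s_k$ and $z_k$ within $\ell^{-3}$ of $\beta_k$ and $\log(t/q_k)$, respectively. On the support of $m$, both $m/m_t$ and $(1-m)/(1-m_t)$ equal $1+O(1/\ell)$. By (B.5) and Lemma 4(c), the omitted frequencies contribute $O(Te^{-c\ell^2})$ to the bias and to the squared kernel norm. Thus $\|K_m-K_{m_t}\|_2=o(\sqrt U)$. Lemma 4(a), (B.6) and (B.10) now give

$$\mathsf B(m)\le(1+o(1))\sqrt{\theta U/t},\qquad \|K_m\|_2^2\sim(1-\theta)U,\qquad [K_m]=o(\sqrt U),\qquad \mathbb I[|\omega_j|m]=O(U).$$

As $U=T^{\theta+o(1)}$ with $\theta<1$, we have $y_m\sim\theta\ell$. On $\mathcal A$ it follows that

$$\mathsf B(m)+\tau_m\le(1+o(1))\Big(\sqrt{\theta U/t}+\varepsilon\sqrt{(1-\theta)U}\Big)=(1+o(1))\,\varepsilon\sqrt{\frac U{1-\theta}}\sim\sqrt{\frac{A(p)}A}\;\Omega(\varepsilon).$$

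Since $|\mathcal M|\le C\ell^{8d}$, the bounds (B.8) and (B.9) are $o(\varepsilon^2U)$. By (B.4) and (B.7), the upper limit of the normalized risk is at most $A(p)/A$. The estimator does not depend on $p$, so this upper limit is at most one.

In the non-local cases, repeat the argument for $\nu'$, using $[K_m]\le\|K_m\|_2$ instead of (B.10), and let $\delta\to0$. This gives the bound $T^{\theta-1+o(1)}$. Finally, the bounds just proved imply that $\tilde b_T$ satisfies (3.2). Theorem 2 then shows that the limit in the local case equals one. ∎

### B.3: Proof of Theorem 4

**(I) Lower bound.** Fix $s=\beta_k\ge\beta_j$ and $N=T^{1/(2s)}$. Let $S=\{i:\beta_i<s+1\}$, and put $N_i=N^{\min\{1,1+s-\beta_i\}}$ for $i\in S$. Then $N_j=N$ and $\prod_SN_i=N^{D(s)}$.

Choose $F\in C_c^\infty(\mathbb R)$ with $F(0)=F'(0)=1$, and $\chi\in C_c^\infty(\mathbb R^d)$ equal to one near $Q$. Set $b_1=b_0+\nabla V$, where

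$$V(x)=\delta N^{-1}\min\{1,N^{D(s)/2-s}\}\,\chi(x)\prod_{i\in S}F(N_ix_i).$$

For $i\notin S$, the derivative $\partial_iV$ vanishes on $Q$. For $i\in S$,

$$\|\partial_iV\|_{H^{\beta_i}(Q)}\le C\delta N_iN^{\beta_i-1-s}\le C\delta .$$

Also $\|V\|_\infty+\|\nabla V\|_\infty\le C\delta$ and $T\|\nabla V\|_2^2\le C$. Thus $b_1\in\Sigma^\circ(\nu)$ for small $\delta$. Step (I) of Appendix B.1 gives the lower bound $c\min\{1,T^{D(s)/(2s)-1}\}$. Maximize over $k$.

**(II) Approximation.** Let $\vartheta<1$ and $f=b^j|_Q$. If $\beta_i>\beta_j$, then $D(\beta_i)\ge2$, so $\beta_i>1$. Moreover, $\partial_if=\partial_jb^i$ is bounded in $H^{\beta_i-1}(Q)$.

On $L^2([-1,1))$, let $P_{-1}=0$ and let $P_0$ project onto the constants. For $n\ge1$, let $P_n$ project onto piecewise polynomials of degree at most $\lceil\max_k\beta_k\rceil$ on $2^n$ equal intervals. The standard polynomial approximation bounds give, for $n\ge1$ and $0\le s\le\max_k\beta_k$,

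$$\|(P_n-P_{n-1})u\|_2\le C\min\big\{2^{-n}\|u'\|_2,\ 2^{-ns}\|u\|_{H^s}\big\}.$$

For $\mathbf n\in\mathbb N_0^d$, put $\Delta_{\mathbf n}=\bigotimes_i(P_{n_i}-P_{n_i-1})$, $\bar n=\max_in_i$ and $|\mathbf n|=\sum_in_i$. These projections are mutually orthogonal, and

$$\|\Delta_{\mathbf n}f\|_2\le C2^{-e(\mathbf n)},\qquad e(\mathbf n)=\max\Big\{\beta_j\bar n,\ \max_{i:n_i\ge1}\big(n_i+(\beta_i-1)\bar n\big)\Big\}.$$

Indeed, the term $\beta_j\bar n$ comes from $f\in H^{\beta_j}$, and it dominates the terms with $\beta_i\le\beta_j$. Let $\beta_i>\beta_j$. If $n_i=\bar n$, use smoothness $\beta_i$ in direction $i$. Otherwise use one derivative in direction $i$, and $\beta_i-1$ derivatives of $\partial_if$ in a direction of maximal level.

The function $D(s)-2\vartheta s$ is convex between consecutive indices, nonpositive at each $\beta_k\ge\beta_j$, and decreasing beyond the largest index. Hence $D(s)\le2\vartheta s$ for all $s\ge\beta_j$. For $\mathbf n\ne0$ and $s=e(\mathbf n)/\bar n$, each $n_i$ is at most $\bar n\min\{1,(1+s-\beta_i)_+\}$. Therefore

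$$|\mathbf n|\le\bar nD(s)\le2\vartheta\,e(\mathbf n). \tag{B.11}$$

Let $P$ be the sum of the $\Delta_{\mathbf n}$ with $4^{e(\mathbf n)}\le T$. Let $\mathcal H$ be its range, with orthonormal basis $(\varphi_\alpha)$, and put $r=f-Pf$. All these functions are extended by zero outside $Q$. Functions in the range of $\Delta_{\mathbf n}$ satisfy $\|u\|_\infty\le C2^{|\mathbf n|/2}\|u\|_2$, and $\#\{\mathbf n:e(\mathbf n)\le y\}\le Cy^d$ for $y\ge1$. Using (B.11) and the continuity of $f$, we obtain

$$\sum_\alpha\varphi_\alpha(x)^2\le D_T:=CT^\vartheta\ell^d,\qquad \|r\|_2^2\le\frac{C\ell^d}T,\qquad \sup_Q|r|^2\le CT^{\vartheta-1}\ell^{2d}. \tag{B.12}$$

**(III) Estimation.** The density $\rho_b$ may be rougher than $f$, so we avoid dividing by it and use a stochastic gradient iteration. Put $m=\lceil\ell^2\rceil$, $T'=T/(2m)$ and $I_i=[(2i-1)T',2iT']$. Fix $\kappa>0$ with $\kappa\rho_b\le1$ for all $b\in\Pi$. Starting from $\hat f_0=0$, define $\hat f_i\in\mathcal H$ for $i\le m$ by

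$$\langle v,\hat f_i\rangle=\langle v,\hat f_{i-1}\rangle+\frac\kappa{T'}\int_{I_i}v(X_t)\big(dX_t^j-\hat f_{i-1}(X_t)dt\big),\qquad v\in\mathcal H,$$

with inner products in $L^2(Q)$.

Let $\xi_i=\hat f_i-Pf$ and $a_i^2=\sup\{\mathbf E_b\langle v,\xi_i\rangle^2:v\in\mathcal H,\ \|v\|_2=1\}$. By (B.12), $\mathbf E_b\xi_i(x)^2\le D_Ta_i^2$ for all $x$. Writing $Y_i(F)=T'^{-1}\int_{I_i}F(X_t)dt-\mu(F)$, we have

$$\langle v,\xi_i\rangle=\langle P((1-\kappa\rho_b)v),\xi_{i-1}\rangle+\kappa\mu(vr)+\kappa Y_i(vr)+\frac\kappa{T'}\int_{I_i}v(X_t)dW_t^j-\kappa Y_i(v\xi_{i-1}).$$

Let $\|v\|_2=1$. The first term has $L^2(\mathbf P_b)$-norm at most $(1-c)a_{i-1}$, because $\rho_b$ is bounded below on $Q$. The next three terms have norm at most $C(\|r\|_2+T'^{-1/2})$.

If $\xi_{i-1}$ were independent of the path on $I_i$, (A.1) would give

$$\mathbf E_bY_i(v\xi_{i-1})^2\le\frac C{T'}\int v^2\,\mathbf E_b\xi_{i-1}^2\,dx\le\frac{CD_Ta_{i-1}^2}{T'} .$$

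To account for the dependence, expand $\xi_{i-1}$ in the basis. The square then has at most $T^2$ terms. Each $Y_i(v\varphi_\alpha)$ is bounded by $T^C$, and the recursion bounds the $L^4$-norms of the coefficients by $T^{Cm}$. Since the blocks are $T'$ apart, the covariance bound in (A.1) shows that dependence changes the expectation by at most $T^{Cm}e^{-cT'}=o(1/T)$.

We conclude that

$$a_i\le\big(1-c+C\sqrt{D_T/T'}\big)a_{i-1}+C\sqrt{\ell^d/T}.$$

Here $a_0\le C$ and $D_T/T'\to0$, so $a_m^2\le C\ell^d/T$. By (B.12),

$$\mathbf E_b|\hat f_m(0)-b^j(0)|^2\le2D_Ta_m^2+2r(0)^2\le CT^{\vartheta-1}\ell^{2d}.\qquad\blacksquare$$
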